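\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cft}{C^{ea}_{\mathcal{F}(p)}}

\begin{document}

\title{Fault-tolerant Entanglement-Assisted Coding\\ without Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entanglement-assisted capacity of a quantum channel is defined with
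perfect encoding and decoding devices. Belzig, Christandl and
M\"uller-Hermes showed that it can be approached when every gate of these
devices suffers independent Pauli faults of small probability $p$. We give
a short proof of their theorem, in the same model. One run of a noisy
encoder is treated as a single letter of a memoryless channel, and two
elementary entropy estimates bound the information that this letter loses
to faults. Entanglement distillation, codes for correlated channels and
error exponents are not needed. For a channel with $j$ input and output
qubits in total, and for $jp$ below a constant, the loss in rate is
$\mathcal{O}(jp\,(j+\log(1/p)))$, which improves on the original explicit
bound.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{noisy} channel can carry messages reliably at any rate
below its capacity, which Shannon expressed as a maximal mutual
information~\cite{Shannon48}. For a quantum channel $T$ whose users share
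entanglement, the corresponding quantity is the \textit{entanglement-assisted
capacity}~\cite{BSST02}
\[
C^{ea}(T)=\max_{\varphi\text{ pure}} I(A':B)_{(T\otimes\id)(\varphi)} .
\]
Codes that approach this rate use large quantum circuits, and real gates
fail. Christandl and M\"uller-Hermes~\cite{CMH20} introduced
\textit{fault-tolerant capacities} to account for this. Belzig, Christandl
and M\"uller-Hermes~\cite{BCMH22} studied the entanglement-assisted version
$\Cft(T)$ under i.i.d.\ Pauli faults of probability $p$. They proved that it
tends to $C^{ea}(T)$ as $p\to0$, with an explicit bound on the difference.

The circuits themselves can be protected by a concatenated code. However,
qubits have to enter and leave that code through \textit{interfaces}, which
fail with probability of order $p$ however large the code is. This causes two
problems. First, a failing interface can leak the syndrome of the encoder
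into the channel, so that different channel uses become correlated. Second,
the shared entanglement is noisy by the time it is protected. In
\cite{BCMH22}, the first problem is solved by a coding theorem for arbitrarily
varying perturbations, based on a postselection inequality and explicit error
exponents. The second is solved by fault-tolerant entanglement distillation
and dilution, whose classical messages are sent with the fault-tolerant code
of~\cite{CMH20}.

Here we avoid both constructions. We fix a good faultless encoder and regard
one noisy run of it as a letter. Separate runs are independent, whatever
correlations occur inside each of them, so the ordinary coding theorem for
memoryless channels applies. It remains to bound the Holevo information of one
letter. If the receiver were told which channel uses were hit and which Pauli
errors sit on the entangled pairs, he could drop the former and undo the
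latter. Not being told costs at most the entropy of this information. For a
channel from $j_1$ to $j_2$ qubits, this gives
\[
\Cft(T)\geq C^{ea}(T)-j_1\,g(4cp)-h(\alpha)-2j_2\alpha
\]
whenever $p\leq p_0/2$ and $\alpha:=2(j_1+j_2)cp\leq1/2$. Here $p_0$ is the
threshold of the code, $2cp$ bounds the failure probability of an interface,
$h$ is the binary entropy, and
\[
g(t)=h(t)+t\log 3 .
\]
This implies the bound of~\cite{BCMH22}, whose loss contains a term of order
$2^{j_1+j_2}\sqrt{p}\log(1/p)$. Apart from textbook facts, the proof takes
three results as given: the correctness of extended
rectangles~\cite{AGP05}, the faultless entanglement-assisted coding
theorem~\cite{BSST02}, and the Holevo--Schumacher--Westmoreland (HSW)
theorem~\cite{Holevo98,SW97}.

The closest later work is by Belzig and Yamasaki~\cite{BY26}, who simplify the
analysis and improve the rates by using concatenated Hamming codes. They allow
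local stochastic Pauli noise, which we do not. They still code for an effective
channel with correlated uses, and they assume that the entanglement is supplied
in the code space, referring to distillation for physical pairs. Christandl,
Fawzi and Goswami~\cite{CFG24} treat circuits with quantum input and output
under general noise. Wolff \textit{et al.}~\cite{WBCDT24} bound the ratio of
assisted to unassisted capacity, which enters the estimate of~\cite{BCMH22}
but not ours.

Our ingredients are known, and the contribution is their combination. The
interfaces are due to~\cite{MGH14,CMH20}. Treating an inner code as a letter
is Forney's concatenation~\cite{Forney66}. The HSW theorem has been applied
directly to noisy shared states in~\cite{HHHLT01,BWY18}, and the twirl is
from~\cite{BDSW96}. Lemma~\ref{lem-uses} is an elementary relative of the
Wasserstein continuity of entropy~\cite{PW16,DPT22}.

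Sections~\ref{sec-ft} and~\ref{sec-ea} fix the model and state the results we
use. Sections~\ref{sec-uses} and~\ref{sec-pairs} contain the two entropy
estimates, and Section~\ref{sec-main} proves the coding theorem. The
appendices reprove the interface bound and compare our estimate with that
of~\cite{BCMH22}.

\section{Fault-tolerant circuits with quantum input and output}
\label{sec-ft}

\noindent We write $\M_d$ for the complex $d\times d$ matrices and $\phi_+$
for the maximally entangled state of two qubits. Logarithms are to base $2$.

\subsection{Circuits and their implementations}

\noindent We use the model of~\cite{BCMH22,CMH20}. A circuit consists of
identity, Pauli, Hadamard, $\pi/8$ and CNOT gates, computational basis
preparations and measurements, and discarding of qubits. The operations of a
circuit $\Gamma$ are its \textit{locations} $\Loc(\Gamma)$. Every channel
between qubit systems can be approximated by circuits. As in~\cite{AGP05},
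classical bits are not subject to noise and may control later operations.

In the model $\mathcal{F}(p)$, each qubit at each location independently
suffers each of the three Pauli errors with probability $p/3$. The error acts
before a measurement or discarding, and after any other operation. We write
$[\Gamma]_F$ for the channel realized under the fault pattern $F$, and
$[\Gamma]_{\mathcal{F}(p)}=\E\,[\Gamma]_F$.

Level $l$ of the concatenated Steane code stores a qubit in a block of $7^l$
qubits. It comes with an error correction circuit $\EC_l$ and an \textit{ideal
decoder} $D_l:\M_2^{\otimes7^l}\to\M_2$. The latter is a channel that returns
the logical qubit and discards the syndrome, and it is used only in the
analysis. Each elementary operation $G$ has a \textit{rectangle} $G_l$, a
circuit that ends with $\EC_l$ on every output block. The implementation
$\Gamma_l$ of a circuit $\Gamma$ replaces each location by its rectangle.

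\begin{theorem}[{Extended rectangles, \cite[Secs.~3 and~5]{AGP05}; see also
\cite[Sec.~II]{CMH20}}]\label{thm-agp}
There is $p_0>0$ with the following property. Let $p\leq p_0/2$ and $l\geq1$,
and let $G$ be an elementary operation with $a$ input and $b$ output qubits.
Except with probability at most $\varepsilon_l=p_0(p/p_0)^{2^l}$, we have the
identity of channels
\begin{equation}\label{eq-rec}
D_l^{\otimes b}\circ[G_l\circ\EC_l^{\otimes a}]_F
=G\circ D_l^{\otimes a}\circ[\EC_l^{\otimes a}]_F .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor-sweep}
Identity~\eqref{eq-rec} holds with any circuit $\Gamma$ in place of $G$,
except with probability at most $|\Loc(\Gamma)|\,\varepsilon_l$.
\end{corollary}

\begin{IEEEproof}
In $\Gamma_l\circ\EC_l^{\otimes a}$, every rectangle is preceded by $\EC_l$ on
each input block. Take a union bound, and apply~\eqref{eq-rec} to the
rectangles from last to first. Each step leaves the preceding error
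corrections in place for the next one.
\end{IEEEproof}

\subsection{Interfaces}

\begin{definition}[Interface constant]\label{def-c}
We call $c>0$ an \textit{interface constant} if for every $l\geq1$ there are
circuits $\Enc_l:\M_2\to\M_2^{\otimes7^l}$, ending with $\EC_l$, and
$\Dec_l:\M_2^{\otimes7^l}\to\M_2$, such that for $p\leq p_0/2$ each of the
identities
\begin{align}
D_l\circ[\Enc_l]_F&=\id_2, \label{eq-enc}\\
[\Dec_l\circ\EC_l]_F&=D_l\circ[\EC_l]_F \label{eq-dec}
\end{align}
holds with probability at least $1-2cp$. An interface \textit{fails} under $F$
if its identity does not hold.
\end{definition}

\begin{lemma}[{Existence of interfaces, cf.\ \cite[Thm.~III.3]{CMH20}}]
\label{lem-interface}
There is an interface constant $c\leq2\cdot10^4$.
\end{lemma}

Appendix~\ref{app-interface} derives this from Corollary~\ref{cor-sweep}. In
what follows, $c$ is any interface constant. In particular, it may be the one
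that \cite{BCMH22} takes from~\cite{CMH20}.

\section{Entanglement-assisted communication with and without faults}
\label{sec-ea}

\noindent Let $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$ be a quantum channel,
with $j_1,j_2\geq1$. As in~\cite{BCMH22}, channels of other dimensions are
connected to circuits by embedding their input and output into qubits. This
does not change $C^{ea}$.

\subsection{Faultless coding}

\noindent An \textit{$(n,m,r,\epsilon)$-code} consists of an encoder and a
decoder. The encoder maps an $m$-bit message and the sender's half of
$\phi_+^{\otimes r}$ to the input of $T^{\otimes n}$. The decoder acts on the
channel output and the other half of $\phi_+^{\otimes r}$. It must return each
message with probability at least $1-\epsilon$.

\begin{theorem}[{Entanglement-assisted coding, \cite{BSST02};
\cite[Eq.~(54)]{DHW08}}]\label{thm-bsst}
For every $\delta>0$ and all large $k$, there is a $(k,m,r,\delta)$-code for
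$T$ with $m\geq k(C^{ea}(T)-\delta)$ and $r\leq k(j_1+\delta)$.
\end{theorem}

The entanglement rate in these references is the entropy of an optimal input
state, which is at most $j_1$.

A \textit{cq-channel} $W$ assigns a state $W(z)$ of a finite-dimensional
system $Q$ to each letter $z$ of a finite alphabet. For a uniformly
distributed letter $Z$, its Holevo information is
\[
\chi(W)=I(Z:Q)=H\big(\E\,W(Z)\big)-\E\,H\big(W(Z)\big).
\]
It is continuous in $W$ and does not increase when a channel is applied
to~$Q$.

\begin{theorem}[HSW theorem, \cite{Holevo98,SW97}]\label{thm-hsw}
If $0\leq R<\chi(W)$, then for every $N$ there are $2^{\lfloor NR\rfloor}$
codewords $(z_1,\dots,z_N)$ and a measurement that identifies each of them
from $W(z_1)\otimes\dots\otimes W(z_N)$ with error at most $\epsilon_N$, where
$\epsilon_N\to0$.
\end{theorem}

In both theorems we may take the encoder and decoder to be circuits, since an
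arbitrarily small approximation error can be absorbed into the error of the
code.

\subsection{Coding with faulty circuits}

\begin{definition}[Fault-tolerant capacity, \cite{BCMH22}]
A rate $R\geq0$ is \textit{achievable} under $\mathcal{F}(p)$ if, for some
$R_{ea}$ and every $n$, there are circuits $\mathcal{E},\mathcal{D}$ such that
$[\mathcal{E}]_{\mathcal{F}(p)}$ and $[\mathcal{D}]_{\mathcal{F}(p)}$ form an
$(n,m_n,\lfloor nR_{ea}\rfloor,\epsilon_n)$-code, with $\liminf m_n/n\geq R$
and $\epsilon_n\to0$. The supremum of achievable rates is $\Cft(T)$.
\end{definition}

Thus the pairs $\phi_+$ consist of physical qubits, which are exposed to
faults from the first gate that acts on them. Since faulty circuits are
channels, $\Cft(T)\leq C^{ea}(T)$.

\section{Holevo information under corrupted channel uses}
\label{sec-uses}

\noindent The entropy of a mixture of states with weights $P$ is at least the
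average entropy, and exceeds it by at most $H(P)$~\cite{Wilde13}. Applying the
lower bound to the first term of $\chi$ and the upper bound to the second, we
get
\begin{equation}\label{eq-mix}
\chi\Big(\sum_sP(s)W^s\Big)\geq\sum_sP(s)\chi(W^s)-H(P)
\end{equation}
for any cq-channels $W^s$ with a common alphabet and output system. Both of
our estimates come from this inequality. In the first, nothing is assumed
about the state of the corrupted outputs, so correlated syndromes need no
analysis.

\begin{lemma}[Corrupted channel uses]\label{lem-uses}
Let $S\subseteq\{1,\dots,k\}$ be a random set with distribution $P$ and
$\Pr(i\in S)\leq\alpha\leq1/2$ for all $i$. Let $V$ and $W^s$ be cq-channels
with output $B_1\dots B_kB'$, where each $B_i$ consists of $j_2$ qubits.
Suppose that $\Tr_sW^s=\Tr_sV$ whenever $P(s)>0$, where $\Tr_s$ discards the
$B_i$ with $i\in s$. Then
\[
\chi\Big(\sum_sP(s)W^s\Big)\geq\chi(V)-k\big(h(\alpha)+2j_2\alpha\big).
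\]
\end{lemma}

\begin{IEEEproof}
Discarding a qubit changes the entropy of any state by at most $1$, and hence
changes $\chi$ by at most $2$. Therefore
\[
\chi(W^s)\geq\chi(\Tr_sW^s)=\chi(\Tr_sV)\geq\chi(V)-2j_2|s| .
\]
Insert this into~\eqref{eq-mix}. We have $\E|S|\leq k\alpha$, and
$H(P)\leq kh(\alpha)$ by subadditivity.
\end{IEEEproof}

\section{Holevo information with noisy entanglement}
\label{sec-pairs}

\noindent For $u=(a,b)\in\{0,1\}^{2r}$, let $\Pa_u$ denote conjugation by the
$r$-qubit Pauli operator $\bigotimes_i\sigma_x^{a_i}\sigma_z^{b_i}$. A twirl
turns arbitrary noise on $\phi_+^{\otimes r}$ into Pauli noise on the
receiver's side, where it cannot disturb the encoder. Twirling normally needs
shared randomness. We instead make $u$ part of the letter.

\begin{lemma}[Noisy pairs]\label{lem-pairs}
Let $\psi$ be a state of $r$ qubit pairs whose marginals $\psi_i$ satisfy
$\Tr(\phi_+\psi_i)\geq1-t$, with $t\leq3/4$. Given channels $\Lambda_x$ acting
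on the sender's $r$ qubits, put
\begin{align*}
V_0(x)&=(\Lambda_x\otimes\id)(\phi_+^{\otimes r}),\\
V_\psi(x,u)&=\big((\Lambda_x\circ\Pa_u)\otimes\id\big)(\psi).
\end{align*}
Then $\chi(V_\psi)\geq\chi(V_0)-r\,g(t)$.
\end{lemma}

\begin{IEEEproof}
The four Bell vectors are joint eigenvectors of $\sigma_x\otimes\sigma_x$ and
$\sigma_z\otimes\sigma_z$, with distinct pairs of eigenvalues. So the twirl
removes all off-diagonal terms in the Bell basis:
\[
4^{-r}\sum_u(\Pa_u\otimes\Pa_u)(\psi)
=\sum_ew(e)\,(\id\otimes\Pa_e)(\phi_+^{\otimes r}),
\]
where $w$ is the distribution obtained by measuring every pair of $\psi$ in
that basis. Each pair gives the outcome $\phi_+$ with probability at least
$1-t$, so $H(w)\leq r\,g(t)$ by subadditivity.

Let $Q$ be the output of $V_\psi$ on independent uniform $X$ and $U$. Then
\[
\chi(V_\psi)=I(XU:Q)\geq I(X:Q|U)=I(X:QU).
\]
Apply $\Pa_U$ to the receiver's halves of the pairs and discard $U$. Given
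$X=x$, the resulting state is $\sum_ew(e)(\id\otimes\Pa_e)(V_0(x))$. This is a
mixture of cq-channels that differ from $V_0$ by unitaries. Data processing
and~\eqref{eq-mix} give $I(X:QU)\geq\chi(V_0)-H(w)$.
\end{IEEEproof}

\section{The fault-tolerant coding theorem}
\label{sec-main}

\noindent The first two statements are \cite[Thm.~VI.2 and
Cor.~VI.3]{BCMH22}, with a threshold that depends on the channel only through
its dimensions.

\begin{theorem}[Threshold theorem]\label{thm-threshold}
For all $\eta>0$ and $d_A,d_B\in\mathbb{N}$ there is $p(\eta,d_A,d_B)>0$ such
that
\[
\Cft(T)\geq C^{ea}(T)-\eta
\]
for every channel $T:\M_{d_A}\to\M_{d_B}$ and all
$0\leq p\leq p(\eta,d_A,d_B)$.
\end{theorem}

\begin{corollary}\label{cor-limit}
Every channel $T:\M_{d_A}\to\M_{d_B}$ satisfies
$\lim_{p\to0}\Cft(T)=C^{ea}(T)$.
\end{corollary}

Both follow from the next bound. Appendix~\ref{app-compare} checks that it
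also implies the explicit estimate \cite[Thm.~VI.4]{BCMH22}.

\begin{theorem}[Lower bound on the capacity]\label{thm-main}
Let $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$ be a quantum channel and $c$ an
interface constant. If $0\leq p\leq p_0/2$ and $\alpha=2(j_1+j_2)cp\leq1/2$,
then
\[
\Cft(T)\geq C^{ea}(T)-f(p),
\]
where $f(p)=j_1\,g(4cp)+h(\alpha)+2j_2\alpha$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}]
We define a letter, bound its Holevo information, and then code over many
letters.

\emph{1) The letter.} Fix $\delta\in(0,1)$ and a $(k,m,r,\delta)$-code from
Theorem~\ref{thm-bsst}, with encoder circuit $\mathcal{E}$. Put
$\Lambda_x=T^{\otimes k}\circ\mathcal{E}(x,\cdot)$, and define $V_0$ and
$V_\psi$ as in Lemma~\ref{lem-pairs}. By Fano's inequality and data
processing,
\begin{equation}\label{eq-fano}
\chi(V_0)\geq(1-\delta)m-1 .
\end{equation}
Let $\Gamma$ be the circuit that, on classical input $z=(x,u)$, applies
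$\Pa_u$ and then $\mathcal{E}(x,\cdot)$ to $r$ qubits. To send the letter $z$
at level $l$, the sender runs
\[
\Dec_l^{\otimes kj_1}\circ\Gamma_l\circ\Enc_l^{\otimes r}
\]
on her halves of $r$ pairs and feeds the result into $T^{\otimes k}$. The
receiver applies $\Enc_l$ to each of his $kj_2+r$ qubits.

Let $W_F(z)$ be the state obtained under the fault pattern $F$ when $D_l$ is
then applied to each of his blocks, and let $W_l=\E\,W_F$. The output consists
of the $k$ channel outputs $B_1,\dots,B_k$ and his halves $B'$ of the pairs.
Neither the alphabet nor the output dimension depends on $l$. By compactness,
$W_l$ converges to a cq-channel $W$ along some sequence of levels
$l\to\infty$. From now on we use only these levels.

\emph{2) Its Holevo information.} Let
\[
\psi_F=\big(D_l^{\otimes2r}\circ[\Enc_l^{\otimes2r}]_F\big)
(\phi_+^{\otimes r}),\qquad\psi=\E\,\psi_F,
\]
be the logical state of the pairs after they have entered the code.
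By~\eqref{eq-enc}, each pair of $\psi_F$ is exactly $\phi_+$ with probability
at least $1-4cp$. So Lemma~\ref{lem-pairs} applies to $\psi$ with
$t=4cp\leq\alpha$.

Let $S$ be the set of those $i$ for which one of the $j_1+j_2$ interfaces
around the $i$-th use of $T$ fails. Then $\Pr(i\in S)\leq\alpha$, and $S$ does
not depend on $z$. It is determined by the faults in these interfaces and in
the final error corrections of $\Gamma_l$. None of these locations lies in the
$2r$ interfaces defining $\psi_F$, so $S$ and $\psi_F$ are independent.

Call $F$ good if the identity of Corollary~\ref{cor-sweep} holds for $\Gamma$,
the leading error corrections being those that end the sender's interfaces
$\Enc_l$. We claim that for good $F$,
\begin{equation}\label{eq-key}
\Tr_SW_F=\Tr_SV_{\psi_F}.
\end{equation}
Indeed, from the final error corrections of $\Gamma_l$ onwards, the output
$B_i$ is produced by the channel
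\[
D_l^{\otimes j_2}\circ[\Enc_l^{\otimes j_2}]_F\circ T\circ
[(\Dec_l\circ\EC_l)^{\otimes j_1}]_F .
\]
For $i\notin S$, by \eqref{eq-enc} and~\eqref{eq-dec}, this equals
\[
T\circ D_l^{\otimes j_1}\circ[\EC_l^{\otimes j_1}]_F .
\]
For $i\in S$ we may make the same replacement, because both maps preserve the
trace and $B_i$ is discarded. Now every output block of $\Gamma_l$ is followed
by $D_l$. Since $F$ is good, these decoders can be moved to the inputs, which
leaves the ideal circuit $\Gamma$ acting on $\psi_F$. This
proves~\eqref{eq-key}.

Put $\widetilde W_F=W_F$ for good $F$ and $\widetilde W_F=V_{\psi_F}$
otherwise, so that $\widetilde W_F$ satisfies~\eqref{eq-key} for every $F$. By
independence, $W^s=\E[\widetilde W_F\,|\,S=s]$ satisfies
$\Tr_sW^s=\Tr_sV_\psi$. Lemmas~\ref{lem-uses} and~\ref{lem-pairs} therefore
give
\begin{equation}\label{eq-chi}
\chi(\E\,\widetilde W_F)\geq\chi(V_0)-r\,g(4cp)
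-k\big(h(\alpha)+2j_2\alpha\big).
\end{equation}
The right-hand side does not depend on $l$. The probability that $F$ is not
good is at most $|\Loc(\Gamma)|\,\varepsilon_l\to0$, so
$\E\,\widetilde W_F\to W$. By continuity, \eqref{eq-chi} also bounds
$\chi(W)$.

\emph{3) The outer code.} Let $0\leq R<\chi(W)$. For each $N$, take the code
of Theorem~\ref{thm-hsw} for $W$. Let $\Theta$ be a circuit with classical
input and output that computes the codeword from the message, and let $\Delta$
be the decoding circuit. Neither depends on $l$. The sender runs $\Theta_l$
and sends the $N$ letters in parallel as in step~1. The receiver runs
$\Delta_l$ on his blocks.

By Corollary~\ref{cor-sweep}, except with probability at most
$(|\Loc(\Theta)|+|\Loc(\Delta)|)\,\varepsilon_l$, the codeword is computed
correctly and $\Delta_l$ acts as $D_l$ on every block followed by $\Delta$.
Different letters use disjoint locations, pairs and channel uses. Hence the
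average logical state produced by a codeword is the product
$W_l(z_1)\otimes\dots\otimes W_l(z_N)$. For every message, the error
probability is therefore at most
\begin{multline*}
\epsilon_N+\big(|\Loc(\Theta)|+|\Loc(\Delta)|\big)\varepsilon_l\\
+N\max_z\|W_l(z)-W(z)\|_1 .
\end{multline*}
Choose $l=l(N)$ so large that this is at most $\epsilon_N+1/N$.

Given $n$ channel uses, take $N=\lfloor n/k\rfloor$ and $R_{ea}=j_1+1$, and
ignore the spare uses and pairs. This achieves the rate $R/k$, so
$\Cft(T)\geq\chi(W)/k$. With \eqref{eq-fano} and~\eqref{eq-chi},
\begin{multline*}
\Cft(T)\geq(1-\delta)\big(C^{ea}(T)-\delta\big)-\frac1k\\
-\delta\,g(4cp)-f(p).
\end{multline*}
Let $k\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-threshold} and
Corollary~\ref{cor-limit}]
Take $c$ from Lemma~\ref{lem-interface}. Then $f$ and the admissible range of
$p$ depend only on $j_1$ and $j_2$, and $f(p)\to0$ as $p\to0$. The corollary
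follows because $\Cft(T)\leq C^{ea}(T)$.
\end{IEEEproof}

\begin{remark}
For the limit alone, interfaces are not needed. Run the encoder and decoder
circuits of a $(k,m,r,\delta)$-code from Theorem~\ref{thm-bsst} with no
protection at all. If they have $L$ locations, this is a classical channel on
$m$ bits with error at most $\delta+2Lp$, and separate runs are independent.
By Fano's inequality and Shannon's theorem, an outer code achieves every rate
below $((1-\delta-2Lp)m-1)/k$ per use of $T$. Its circuits have classical
input and output, so Corollary~\ref{cor-sweep} protects them. Letting $p\to0$,
then $k\to\infty$, then $\delta\to0$ proves Corollary~\ref{cor-limit}. The
work in Theorem~\ref{thm-main} serves to make the loss independent of $L$.
\end{remark}

\section{Conclusion and open problems}

\noindent Under i.i.d.\ Pauli faults, the failures of the interfaces need no
separate repair. An outer code absorbs them, at a cost bounded by their
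entropy and by the size of the outputs they corrupt.

The order $p\log(1/p)$ cannot be improved in general if every channel input
leaves some location of the encoder. The faults at those locations turn the
noiseless qubit channel into a depolarizing channel, whose
entanglement-assisted capacity is $2-g(p)$. We do not know the best
coefficient. Our proof also uses that faults in different letters are
independent, and we leave open whether an equally short argument covers the
local stochastic noise of~\cite{BY26}.

\appendices

\section{Construction of the interfaces}
\label{app-interface}

\noindent We change the level one step at a time, following
\cite{MGH14,CMH20}. By the recursive definitions in \cite[Sec.~3]{AGP05},
$D_{i+1}=D_1\circ D_i^{\otimes7}$, and $\EC_{i+1}$ is the level-$i$
implementation of $\EC_1$. In particular, $\EC_{i+1}$ ends with
$\EC_i^{\otimes7}$. At level $0$, let $D_0=\id_2$, let $\EC_0$ be empty and
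let $\Gamma_0=\Gamma$. Corollary~\ref{cor-sweep} then holds with
$\varepsilon_0=2p$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem-interface}]
Let $\Up$ be the standard encoding circuit of the Steane code followed by
$\EC_1$. Let $\Down$ be $\EC_1$ followed by the inverse of the encoding
unitary and the discarding of six qubits. Without faults,
$D_1\circ\Up=\id_2$ and $\Down=D_1$. The encoding circuit has three Hadamard
and eleven CNOT gates, and the circuit $\EC_1$ of \cite[Sec.~8]{AGP05} has
fewer than $10^3$ locations. So $\Up$ and $\Down$ each have fewer than
$L=10^4$ locations, resting qubits included. Define
\begin{align*}
\Enc_l&=\Up_{l-1}\circ\dots\circ\Up_0,\\
\Dec_l&=\Down_0\circ\dots\circ\Down_{l-1}.
\end{align*}
By Corollary~\ref{cor-sweep} at level $i$, each of the identities
\begin{align*}
D_{i+1}\circ[\Up_i\circ\EC_i]_F&=D_i\circ[\EC_i]_F,\\
D_i\circ[\Down_i\circ\EC_{i+1}]_F&=D_{i+1}\circ[\EC_{i+1}]_F
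\end{align*}
holds except with probability at most $L\varepsilon_i$. The circuit $\Up_i$
ends with $\EC_{i+1}$, and $\Down_i$ ends with $\EC_i$. So the identities for
$i=0,\dots,l-1$ chain together to give \eqref{eq-enc} and~\eqref{eq-dec}
respectively. For $p\leq p_0/2$ and $i\geq1$ we have
$\varepsilon_i\leq2^{-i}p$. Each interface therefore fails with probability at
most $3Lp$, and we can take $c=2L$.
\end{IEEEproof}

\section{Comparison with the earlier bound}
\label{app-compare}

\noindent Let $c$ be the interface constant of~\cite{BCMH22}, and put
$j=j_1+j_2$ and $\alpha=2jcp$. Theorem~VI.4 there assumes $p\leq p_0/2$,
$\alpha\leq1$ and positive classical capacity $C(T)$. It bounds the loss in
rate by $4f_1C^{ea}(T)/C(T)+f_2$, where
\begin{align*}
f_1&=\frac{j_2\,g(4cp)}{1-g(4cp)},\qquad
\gamma=2\sqrt{2j_2p}\,\Big|\log\frac{\alpha}{2^{j_1j_2}}\Big|,\\
f_2&=2(2^jj+1)\gamma+2h(2^j\gamma)\\
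&\quad+(1+2\alpha)\,h\Big(\frac{2\alpha}{1+2\alpha}\Big)+5j_2\alpha .
\end{align*}
These formulas presuppose a positive distillation rate $1-g(4cp)$ and
arguments of $h$ in $[0,1]$, so all terms are nonnegative. At $p=0$ our loss
is zero. If $\alpha>1/2$, then $f_2>2j_2\geq C^{ea}(T)$ and there is nothing
to prove. So let $0<\alpha\leq1/2$.

Since $\alpha\leq2\alpha/(1+2\alpha)\leq1/2$, the last two terms of $f_2$
together are at least $h(\alpha)+2j_2\alpha$. It remains to cover the first
term of $f$. If $j_1\leq4j_2$, then $j_1g(4cp)\leq4f_1$, and we are done
because $C^{ea}(T)\geq C(T)$.

If $j_1>4j_2$, then $j\geq6$. Apply Theorem~\ref{thm-main} with the interface
constant $c'=\min\{c,2\cdot10^4\}$, which can only decrease the terms already
covered. Using $g(t)\leq4\sqrt t$ and $\gamma\geq2j_1\sqrt{2p}$, we find
\[
j_1\,g(4c'p)\leq800\,j_1\sqrt{2p}\leq400\,\gamma\leq2(2^jj+1)\gamma .
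\]
Thus Theorem~\ref{thm-main} implies the earlier bound in every case.

\end{document}
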